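# Gradient Learning With the Mode-Induced Loss: A Sharp Hodges–Lehmann Bound at Vanishing Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse gradient learning with the mode-induced loss (SGLML) gains robustness by applying a bounded loss to differences of responses. We determine how much efficiency this can cost when the noise is independent of the inputs. For weak signals, fixed dimension, a Gaussian Mercer kernel, a positive definite modal kernel, and a fixed or slowly vanishing bandwidth, we show that SGLML is asymptotically equivalent to square-loss gradient learning with a different noise variance. Efficiency is the ratio of the two variances. For Gaussian scale mixture kernels, including the three used for SGLML, the worst-case efficiency at vanishing bandwidth is exactly a constant $c_*\in(0.6,0.609)$. An ordinary differential equation determines $c_*$ and a least favorable noise density. No smooth modal kernel guarantees more than $c_*$ at a fixed or vanishing bandwidth, while Gaussian scale mixtures guarantee at least $0.46$ at every bandwidth. A smooth modal kernel has a positive guarantee if and only if it is positive definite.**

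***Index Terms*—Gradient learning (GL), Hodges–Lehmann bound, least favorable distribution, mode-induced loss, relative efficiency.**

## I. Introduction

Gradient learning (GL) selects variables by estimating partial derivatives, without assuming a linear or additive model [2]. The model-free (MF) method of Yang et al. [3] combines the square loss with a group-sparse coefficient penalty. Robust GL [4] uses the correntropy-induced loss instead. Chen et al. [1] extend the latter to SGLML, in which the loss is generated by a general modal kernel. They analyze a vanishing bandwidth and experiment with the Gaussian, logistic, and sigmoid kernels.

Those experiments show gains under heavy-tailed noise and report performance comparable to that of MF under Gaussian noise. The risk bound in [1] does not compare the two losses. This leaves two questions: how much worse than the square loss can the mode-induced loss be, and can a better kernel reduce the gap?

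For rank methods, the first question has a classical answer. Hodges and Lehmann [5] proved that the Wilcoxon efficiency is never below $108/125$, and Chernoff and Savage [6] obtained the bound $1$ for normal scores. The Wilcoxon bound also governs regression with the absolute loss on residual differences [7]. See [8] for local smoothing and [9] for related extremal problems.

The absolute loss is convex. A bounded loss is not, and the noise may put its mass where the curvature is negative. For a smooth bounded loss on single residuals, this rules out any positive guarantee. Bounded losses on residual differences have been studied in [10] and [11], but we know of no distribution-free efficiency bound for them.

The contributions of this article are as follows. Throughout, the noise is independent of the inputs and modal kernels are smooth in the sense of Assumption 1.

1) For positive definite modal kernels, and in the weak-signal setting of Assumption 2, every global minimizer of SGLML is approximated by an MF estimator with an explicit effective noise variance (Theorem 1).
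2) For Gaussian scale mixture kernels, we find the exact worst-case efficiency $c_*$ at vanishing bandwidth. One bounded, symmetric, unimodal noise law and its dilations prevent every modal kernel from doing better (Theorem 2). The worst-case inflation of the variance thus lies between $1.64$ and $1.67$.
3) The worst-case efficiency is positive exactly when the modal kernel is positive definite (Theorem 3). This condition is not among the assumptions of [1].

Table I compares these guarantees. We do not determine the exact constant at a fixed bandwidth.

**TABLE I. Worst-Case Efficiency Relative to the Square Loss**

| Loss | Applied to | Worst case |
|---|---|---|
| Absolute loss [5], [7] | differences | $0.864$ |
| Smooth bounded loss | single residuals | $0$ |
| Mode-induced, Gaussian scale mixture, $\sigma\to0$ | differences | exactly $c_*$ |
| Mode-induced, Gaussian scale mixture, fixed $\sigma$ | differences | in $[0.46,c_*]$ |
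| Mode-induced, positive definite kernel, fixed $\sigma$ | differences | in $(0,c_*]$ |
| Mode-induced, any other kernel, fixed $\sigma$ | differences | $0$ |

Section II gives the background. Section III derives the effective noise variance of SGLML, and Section IV analyzes its worst case. Section V presents examples, and Section VI concludes.

## II. Preliminaries and Related Works

### A. Gradient Learning Schemes

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be i.i.d. observations from $Y=f^*(X)+\epsilon$, where $X\in\mathbb R^p$ and $\epsilon\sim\nu$ are independent. For a Mercer kernel $K$, the space $\mathcal H^p_{K,D}$ consists of the fields $\mathbf g=(g_1,\dots,g_p)^T$ with $g_l=\sum_t\alpha_{lt}K(\cdot,\mathbf x_t)$. It carries the norm
$$\Omega(\mathbf g)=\sum_l\pi_l\inf\|\boldsymbol\alpha_l\|_2,$$
where $\pi_l>0$ and the infimum is over representations of $g_l$. Given a loss $\psi$ and weights $w_{ij}=w(\mathbf x_i,\mathbf x_j)$, one minimizes $\mathcal E_D(\mathbf g)+\lambda\Omega(\mathbf g)$ over this space, where
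$$\mathcal E_D(\mathbf g)=\frac1{n^2}\sum_{i,j}w_{ij}\,\psi\big(y_i-y_j-\mathbf g(\mathbf x_j)^T(\mathbf x_i-\mathbf x_j)\big).$$
MF uses $\psi(t)=t^2$. SGLML uses $\psi_\sigma(t)=\phi_\sigma(0)-\phi_\sigma(t)$ with $\phi_\sigma(t)=\sigma^{-1}\phi(t/\sigma)$.

### B. Modal Kernels

The following assumption is in force throughout.

*Assumption 1:* The modal kernel $\phi$ is an even probability density with $\phi\le\phi(0)$ and $m_2(\phi)=\int t^2\phi(t)\,dt<\infty$. Its first two derivatives are bounded, and $\phi''$ is Lipschitz.

We call $\phi$ *positive definite* if its Fourier transform $\hat\phi$ is nonnegative. This holds for every *Gaussian scale mixture*, that is, every mixture of centered normal densities. The logistic kernel $(e^t+2+e^{-t})^{-1}$ and the sigmoid kernel $(\pi\cosh t)^{-1}$ have the transforms
$$\frac{\pi\omega}{\sinh\pi\omega}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{j^2}\Big)^{-1},\qquad \frac1{\cosh(\pi\omega/2)}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{(2j-1)^2}\Big)^{-1}.$$
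Each factor is the transform of a normal law with an exponentially distributed variance. Hence all three kernels used in [1] are Gaussian scale mixtures.

### C. Auxiliary Results

We use four known results.

1) *Bernstein's inequality for U-statistics* [13]. If $U_n$ has order two and its kernel satisfies $|\ell|\le L$, then
$$\Pr\{U_n\le\mathbb E\ell-t\}\le\exp\{-cnt^2/(\mathbb E\ell^2+Lt)\}$$
for an absolute constant $c>0$.
2) *Yurinskii's coupling* [14, Ch. 10]. Let $\xi_i\in\mathbb R^k$ be independent and centered, let $\delta>0$, and put $\eta=k\delta^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Then $\sum_i\xi_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $C\eta(1+|\ln\eta|/k)$.
3) *Terrell's inequality* [15]. A density $q\in H^1(\mathbb R)$ with finite variance satisfies $\int q'^2\ge\frac{15}7(7\operatorname{Var}q)^{-3/2}$.
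4) *The sharp Nash inequality* [16], [17]. A density $q\in H^1(\mathbb R)$ satisfies $\int q'^2\ge\frac{16\pi^2}{27}(\int q^2)^3$.

## III. Efficiency of Sparse GL With the Mode-Induced Loss

### A. Effective Noise Variance

Let $\Delta=\epsilon-\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$, and let $h=\psi_\sigma'$. Define
$$\chi(t)=\mathbb E\,h(t-\epsilon),\qquad a=\mathbb E\,h'(\Delta)=\mathbb E\chi'(\epsilon),\qquad b=\mathbb E\chi(\epsilon)^2.$$
Since $h$ is odd, $\mathbb E\chi(\epsilon)=0$. The *effective noise variance* is $V=b/a^2$ if $a>0$, and $V=\infty$ otherwise. This is the usual sandwich factor for regression based on residual differences [10]. For $v=\operatorname{Var}\epsilon\in(0,\infty)$, put
$$\operatorname{eff}_\sigma(\nu)=v/V,\qquad c(\phi)=\inf_{\nu:\,0<v<\infty}\operatorname{eff}_\sigma(\nu).$$
Multiplying $\epsilon$ and $\sigma$ by the same constant leaves the efficiency unchanged. Therefore $c(\phi)$ does not depend on $\sigma$.

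For positive definite $\phi$, Fourier inversion gives
$$a=\frac1{2\pi}\int\omega^2\hat\phi(\sigma\omega)|\hat\nu(\omega)|^2\,d\omega,\tag{1}$$
$$\mathbb E[\psi_\sigma(\Delta-t)-\psi_\sigma(\Delta)]=\frac1{2\pi}\int(1-\cos\omega t)\,\hat\phi(\sigma\omega)|\hat\nu(\omega)|^2\,d\omega.\tag{2}$$
Identities of this kind underlie the consistency analysis of Fan et al. [11].

### B. Reduction to the Square Loss

We compare the losses in Pitman's regime, where the signal is at the limit of detection.

*Assumption 2:* The dimension $p$, the weights $\pi_l$, and the laws of $X$ and $\epsilon$ are fixed. The input has compact support and a nonsingular covariance. Both $K$ and $w$ are Gaussian kernels of fixed width. The target is $f^*=n^{-1/2}f$ for a fixed bounded function $f$. Finally, $n^{-\zeta}\le\sigma\le\sigma_0$ for constants $0<\zeta<1/36$ and $\sigma_0$.

Fix $\lambda_0>0$ and parametrize the penalty of SGLML as $\lambda=a\lambda_0/2$. Its estimator $\hat{\mathbf g}$ then minimizes
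$$\mathcal F=(2/a)\mathcal E_D+\lambda_0\Omega.$$
Let $\mathcal Q$ be the MF objective with parameter $\lambda_0$, the same inputs, and responses $f^*(\mathbf x_i)+e_i$. Here the $e_i$ are i.i.d. $N(0,V)$ and independent of the inputs. Write $\mathbf g^{[V]}$ for a minimizer of $\mathcal Q$.

In the rest of this section, Assumption 2 holds, $\phi$ is positive definite, and the constants $c,C$ do not depend on $n$ or $\sigma$.

The residual of the pair $(i,j)$ equals $\Delta_{ij}-d_{ij}$, where $\Delta_{ij}=\epsilon_i-\epsilon_j$ and $d_{ij}=\langle\theta,\Phi_{ij}\rangle$. The inner product is that of $\mathcal H_K^p\oplus\mathbb R$, with $\mathcal H_K$ the reproducing kernel Hilbert space of $K$, and
$$\theta=(\mathbf g,n^{-1/2}),\qquad\Phi_{ij}=\big((\mathbf x_i-\mathbf x_j)K(\cdot,\mathbf x_j),\ f(\mathbf x_j)-f(\mathbf x_i)\big).$$
We record three facts.

- The kernel matrix has norm at most $n$, so $\|\mathbf g\|_K\le C\sqrt n\,\Omega(\mathbf g)$.
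- We have $\|\Phi_{ij}\|\le C$. Truncating the Taylor feature expansion of $K$ at degree $\lceil\ln n\rceil$ gives a deterministic projection $\Pi$ of rank $k=O(\ln^pn)$ with $\|\Phi_{ij}-\Pi\Phi_{ij}\|\le Cn^{-3}$ for all inputs.
- On a fixed neighborhood of zero, $\hat\phi(\sigma\omega)|\hat\nu(\omega)|^2\ge1/2$. Hence $a\ge c$, and (2) is at least $c\min(t^2,1)$.

*Proposition 1:* With probability tending to one, every $\mathbf g\in\mathcal H^p_{K,D}$ with $\mathcal F(\mathbf g)\le\mathcal F(0)+1/n$ satisfies
$$\|\mathbf g\|_K\le\rho_n:=C\sigma^{-4}k\,n^{-1/2}\ln n.$$

*Proof:* Since $\mathcal F(0)\le C/\sigma$, such a field has $\|\mathbf g\|_K\le n$ for large $n$. Put $\mathcal E_0=n^{-2}\sum_{i,j}w_{ij}\psi_\sigma(\Delta_{ij})$. For fixed $\theta$, the difference $\mathcal E_D-\mathcal E_0$ is $(n-1)/n$ times a U-statistic with kernel $\ell=w[\psi_\sigma(\Delta-d)-\psi_\sigma(\Delta)]$. We have
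$$|\ell|\le C\sigma^{-2}w\min(|d|,1),\qquad\mathbb E\ell\ge c\,\mathbb E[w\min(d^2,1)].$$
Thus $\mathbb E\ell^2\le C\sigma^{-4}\mathbb E\ell$, and Bernstein's inequality gives
$$\Pr\{\mathcal E_D-\mathcal E_0\le-t\}\le e^{-cn\sigma^4t}.$$

Take an $n^{-2}$-net of the ball of radius $n+1$ in the range of $\Pi$. Its log-cardinality is $O(k\ln n)$. Replacing $\theta$ by the net point nearest to $\Pi\theta$ changes each $d_{ij}$ by $O(n^{-2})$. A union bound shows that, with probability tending to one,
$$\inf_{\|\mathbf g\|_K\le n}\mathcal E_D(\mathbf g)-\mathcal E_0\ge-C\sigma^{-4}k\,n^{-1}\ln n.\tag{3}$$

At $\mathbf g=0$ we have $|d_{ij}|\le Cn^{-1/2}$. The linear Taylor term of $\mathcal E_D(0)-\mathcal E_0$ is centered with variance $O(\sigma^{-4}n^{-2})$, and the remainder is $O(\sigma^{-3}/n)$. Together with (3), this gives $\Omega(\mathbf g)\le C\sigma^{-4}kn^{-1}\ln n$ with probability tending to one. ■

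The next step uses pseudo-observations, as Cox [12] did for M-type smoothing splines.

*Proposition 2:* On a suitable probability space, there is a random constant $Z_n$ such that
$$\sup_{\mathbf g\in\mathcal H^p_{K,D},\ \|\mathbf g\|_K\le2\rho_n}|\mathcal F(\mathbf g)-\mathcal Q(\mathbf g)-Z_n|=o_P(1/n).$$

*Proof:* Let $\tilde e_i=\chi(\epsilon_i)/a$. These variables are centered, have variance $V$, and are bounded by $C\sigma^{-2}$. Define
$$U_1=\frac1{n^2}\sum_{i\ne j}w_{ij}[h(\Delta_{ij})-\chi(\epsilon_i)+\chi(\epsilon_j)]\Phi_{ij},\qquad U_2=\frac1{n^2}\sum_{i\ne j}w_{ij}[h'(\Delta_{ij})-a]\,\Phi_{ij}\otimes\Phi_{ij}.$$
The bracket in $U_1$ has mean zero given either noise variable, so $\mathbb E\|U_1\|^2\le C\sigma^{-4}n^{-2}$. Disjoint pairs in $U_2$ are uncorrelated, so $\mathbb E\|U_2\|_{\rm HS}^2\le C\sigma^{-6}/n$. Taylor's formula gives
$$\frac2a\big(\mathcal E_D(\mathbf g)-\mathcal E_0\big)=\frac1{n^2}\sum_{i,j}w_{ij}d_{ij}^2-2\Big\langle\theta,\sum_i\tilde e_i\Psi_i\Big\rangle+R,\tag{4}$$
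where $\Psi_i=n^{-2}\sum_jw_{ij}(\Phi_{ij}-\Phi_{ji})$ and
$$|R|\le C\big(\|U_1\|\|\theta\|+\|U_2\|_{\rm HS}\|\theta\|^2+\sigma^{-4}\|\theta\|^3\big).$$
Uniformly on the stated ball, $R=O_P(\sigma^{-16}(k\ln n)^3n^{-3/2})=o_P(1/n)$.

Up to a constant, the loss term of $\mathcal Q$ is the right side of (4) with $e_i$ in place of $\tilde e_i$ and with $R=0$. Condition on the inputs and apply Yurinskii's coupling to the vectors $\tilde e_i\Pi\Psi_i$, whose third moments sum to at most $C\sigma^{-6}n^{-2}$. Take $\delta=k^{1/3}\sigma^{-2}n^{-2/3}\ln n$.

The resulting Gaussian vector has the law of $\sum_ie_i\Pi\Psi_i$, and we draw $(e_i)$ from its conditional law given this sum. The components outside the range of $\Pi$ are $O_P(\sigma^{-2}n^{-3})$. Hence $\|\sum_i(\tilde e_i-e_i)\Psi_i\|=O_P(\delta)$. Finally, $\delta\rho_n=o(1/n)$ because $\zeta<1/36$. ■

*Theorem 1:* Let Assumption 2 hold and let $\phi$ be positive definite. For every noise law, the estimators can be coupled so that
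$$\frac1n\sum_{j=1}^n\big\|\hat{\mathbf g}(\mathbf x_j)-\mathbf g^{[V]}(\mathbf x_j)\big\|^2=o_P(1/n).$$
If the noise is bounded, the same holds for the MF estimator computed from $D$ with parameter $\lambda_0$, with $v$ in place of $V$.

*Proof:* Work on the event that Proposition 1 applies and the supremum in Proposition 2 is below $1/(2n)$. Then $\|\hat{\mathbf g}\|_K\le\rho_n$.

Suppose that $\|\mathbf g^{[V]}\|_K>2\rho_n$. By convexity, the point $\mathbf g$ of norm $2\rho_n$ on the segment from $0$ to $\mathbf g^{[V]}$ satisfies $\mathcal Q(\mathbf g)\le\mathcal Q(0)$. Then $\mathcal F(\mathbf g)\le\mathcal F(0)+1/n$, which contradicts Proposition 1.

Both estimators therefore lie in the ball of Proposition 2, so $\mathcal Q(\hat{\mathbf g})-\mathcal Q(\mathbf g^{[V]})=o_P(1/n)$. Put $\mathbf u=\hat{\mathbf g}-\mathbf g^{[V]}$. Since $\mathcal Q$ is a quadratic plus a convex function, this difference is at least
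$$\frac1{n^2}\sum_{i,j}w_{ij}\big(\mathbf u(\mathbf x_j)^T(\mathbf x_i-\mathbf x_j)\big)^2\ge\frac cn\sum_j\mathbf u(\mathbf x_j)^T\hat\Sigma\,\mathbf u(\mathbf x_j),$$
where $\hat\Sigma$ is the sample covariance. The first claim follows.

For the square loss, take $\mathcal F$ to be the MF objective and read $\sigma=1$ in the bounds. Then (4) is exact, with $a=2$ and $\tilde e_i=\epsilon_i-\mathbb E\epsilon$. Only (3) needs a different proof. Give arrays the inner product $n^{-2}\sum w_{ij}d_{ij}d'_{ij}$. For $\|\mathbf g\|_K\le n$, the array $(d_{ij})$ is within $O(n^{-2})$ of a space of dimension at most $k$ that depends only on the inputs. Given the inputs, the inner product of $(\Delta_{ij})$ with a unit array has second moment at most $4v/n$. Its squared projection on that space is thus $O_P(k/n)$, which gives (3). ■

The MF estimator is positively homogeneous in the responses and $\lambda_0$ jointly. In this regime, changing the loss therefore amounts to multiplying the signal-to-noise power ratio by $\operatorname{eff}_\sigma(\nu)$.

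## IV. Worst-Case Efficiency Analysis

### A. A Sharp Integral Inequality

Let $q\in H^1(\mathbb R)$ be nonnegative and nonzero, with $\int(1+x^2)q<\infty$. Write
$$m=\int q,\quad S=\int x^2q,\quad A=\int q'^2,\quad B=\int qq'^2,\quad\mathcal R(q)=\frac{SA^2}{m^2B}.$$
If $q$ is a centered noise density, then $\chi=-\phi_\sigma*q'$ and $a=\int q'(\phi_\sigma*q')$. Since $q$ is bounded and $\phi_\sigma*q'\to q'$ in $L^2$, every modal kernel satisfies
$$\lim_{\sigma\to0}\operatorname{eff}_\sigma(q)=\mathcal R(q).\tag{5}$$

We bound $\mathcal R$ from below by completing a square and integrating over levels, in the tradition of Sz.-Nagy [17].

*Lemma 1:* Let $0<M\le\mu$ and $\alpha>0$. Let $T:[0,M]\to[0,\infty)$ be continuous, and suppose that $P(u)=\int_0^u(T^2-\alpha)$ is nonnegative and not identically zero. Put
$$I=\int_0^M\sqrt{(\mu-u)P(u)}\,du,\qquad J=\int_0^MT(u)^3\,du.$$
Then $\mathcal R(q)\ge\big(3\alpha I/(\mu J)\big)^2$ for every $q$ as above. Equality can hold for at most one $q$, up to scalar multiplication and dilation.

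*Proof:* The ratio $\mathcal R$ is invariant under these two operations. First arrange that $\max q=M$, and put
$$\Gamma=\int(\mu-q)q'^2=\mu A-B>0,\qquad\gamma=J/(3I).$$
Then dilate $q$ so that $\Gamma=\gamma^2S$.

Let $W(u)$ be half the measure of $\{q>u\}$. Among sets of a given measure, a centered interval minimizes $\int x^2$. Fubini's theorem therefore gives
$$m=2\int_0^MW,\qquad S\ge\frac23\int_0^MW^3,\qquad\int P(q)\,dx=2\int_0^MT^2W-\alpha m.\tag{6}$$
Pointwise,
$$(\mu-q)q'^2+P(q)\ge2\sqrt{(\mu-q)P(q)}\,|q'|.$$
The function $q$ rises from $0$ to $M$ and returns to $0$, so the right side integrates to at least $4I$. Hence
$$\Gamma+2\int_0^MT^2W\ge4I+\alpha m.$$
The arithmetic-geometric mean inequality gives $3T^2W\le\gamma^2W^3+2T^3/\gamma$. By (6), it follows that $2\int T^2W\le\gamma^2S+4I$. Thus
$$\alpha m\le\Gamma+\gamma^2S=2\gamma\sqrt{\Gamma S}.$$
Since $4\Gamma B\le(\Gamma+B)^2=\mu^2A^2$, we obtain $\alpha^2m^2B\le\gamma^2\mu^2SA^2$, as claimed.

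Equality forces $W=T/\gamma$ almost everywhere and forces almost all level sets to be centered intervals. These conditions determine $q$. ■

We next construct the extremal function. For $r_0>0$, let $r$ be the even solution of
$$2rr''+r'^2=1-x^2,\qquad r(0)=r_0,\quad r'(0)=0.\tag{7}$$
The function $z=r^{3/2}$ satisfies $z''=\frac34(1-x^2)z^{-1/3}$. It increases on $(0,1]$ and is concave afterward. If $z'$ stayed positive, at most linear growth would give $z''\to-\infty$, a contradiction. Thus $r'$ has a first positive zero $x_1>1$. This zero is simple, so it depends continuously on $r_0$. Set
$$\mu=r(x_1),\qquad M=\mu-r_0,\qquad q_{r_0}=(\mu-r)\mathbf 1_{[-x_1,x_1]}.$$
The function $q_{r_0}$ is even, continuously differentiable, and strictly decreasing on $[0,x_1]$.

*Lemma 2:* For some $r_0>0$, the function $q_{r_0}$ satisfies $\mu A=2B$.

*Proof:* With $\Gamma=\mu A-B$, we need $B=\Gamma$. Parametrize $[0,x_1]$ by $y=r-r_0\in[0,M]$, write $x=X(y)$, and put
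$$\beta(y)=\Big(1-\int_0^1X(ty)^2dt\Big)^{1/2}.$$
Equation (7) gives $(rr'^2)'=(1-x^2)r'$. Integrating shows that $rr'^2=y\beta^2$, so
$$r'=\beta\sqrt{y/(y+r_0)}\le1.$$
Consequently $X'\ge1$ and $X(y)\ge y$. Hence $\beta^2\le1-y^2/3$, and $M\le\sqrt3$. Differentiating $\beta^2$ gives $-2\beta\beta'\ge2y/3$, so $-\beta'\ge y/3$. Now
$$\frac{B-\Gamma}2=\int_0^M(M-r_0-2y)\,r'\,dy,$$
which is negative for $r_0\ge\sqrt3$.

For small $r_0$, integration by parts gives
$$\int_0^M(M-2y)\beta\,dy=\int_0^My(M-y)(-\beta')\,dy\ge\frac{M^4}{36}.$$
Since $0\le\beta-r'\le r_0/(y+r_0)$, we get
$$\frac{B-\Gamma}2\ge\frac{M^4}{36}-Mr_0\big(1+\ln(1+M/r_0)\big).$$
Moreover,
$$z(1)\ge\int_0^1(1-x)z''\,dx\ge\frac5{16}z(1)^{-1/3},$$
so $r(1)^2\ge5/16$ and $M>1/2-r_0$. Thus $B>\Gamma$ for small $r_0$. The intermediate value theorem completes the proof. ■

Fix such an $r_0$, and define
$$c_*=\mu^{-2},\qquad q_*=q_{r_0}\Big/\int q_{r_0}.$$
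The next result shows in particular that $c_*$ does not depend on this choice.

*Proposition 3:* Every density $q\in H^1(\mathbb R)$ with finite variance satisfies
$$\operatorname{Var}(q)\Big(\int q'^2\Big)^2\ge c_*\int qq'^2.\tag{8}$$
Equality holds exactly for the location-scale copies of $q_*$.

*Proof:* Consider the integrals of $q_{r_0}$. Let $T$ be the inverse of its restriction to $[0,x_1]$, and take $\alpha=1$. Integrating $(rr'^2)'=(1-x^2)r'$ from $x_1$ gives $P(q_{r_0})=rr'^2$ on $[-x_1,x_1]$. Therefore
$$I=\Gamma/2,\qquad J=3S/2,\qquad\Gamma=\int P(q_{r_0})\,dx=3S-m.$$
Multiplying (7) by $q_{r_0}$ and integrating by parts gives $2\Gamma-B=m-S$. Since $B=\Gamma$, these identities yield
$$B=\Gamma=S=m/2,\qquad\mu A=m.$$
Thus $\mathcal R(q_{r_0})=\mu^{-2}$, and the lower bound of Lemma 1 is also $\mu^{-2}$. Applying that lemma to the centered version of $q$ proves (8) and the equality statement. ■

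*Proposition 4:* We have $0.6<c_*<0.609$.

*Proof:* For $q(x)=(1-|x|)_+^2(1+|x|)$, direct integration gives
$$(m,S,A,B)=\Big(\frac56,\frac1{10},\frac{34}{15},\frac{73}{60}\Big).$$
Hence $c_*\le27744/45625<0.609$.

For the lower bound, write $t=\sqrt u$ and apply Lemma 1 with
$$M=1,\qquad\mu=1.08,\qquad\alpha=61,\qquad T=16-10t-5t^2.$$
Then $J=17653/28<630.47$, and
$$P=\tfrac53t^2(1-t)(117-11t-29t^2-5t^3).$$
The cubic factor equals
$$(1+t)(10.6-4.6t)^2+(1-t)(4.64-21.2t+26.16t^2),$$
and the last quadratic has a negative discriminant. Thus $P\ge\frac53(1-u)H^2$, where $H=10.6t-4.6t^2\in[0,6]$.

Write $\sqrt{(1.08-u)(1-u)}=1.04-u-\delta(u)$. The substitution $1.04-u=0.04\cosh\vartheta$ gives $\delta=0.04e^{-\vartheta}$ and
$$\int_0^1\delta\,du\le0.0008\int_0^{\ln52}(1-e^{-2\vartheta})\,d\vartheta<0.0028.$$
Also $\int_0^1(1.04-u)H\,du=844/375>2.2506$. It follows that
$$I>(2.2506-6\cdot0.0028)\sqrt{5/3}=2.2338\sqrt{5/3},$$
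and therefore
$$c_*>\frac53\Big(\frac{183\cdot2.2338}{1.08\cdot630.47}\Big)^2>\frac53(0.6)^2=0.6.\qquad■$$

Numerical integration of (7) suggests $c_*\approx0.606$. We use only the bounds of Proposition 4.

### B. Arbitrary Noise Laws and Positive Bandwidths

The following results require no noise density.

*Lemma 3:* Let $\phi$ be positive definite, $\sigma=1$, and $\kappa=-\phi''(0)$. Then $\operatorname{eff}_1(\nu)\ge a/\kappa$.

*Proof:* By (1) and the Cauchy–Schwarz inequality,
$$|\chi'|\le\frac1{2\pi}\int\omega^2\hat\phi\,|\hat\nu|\le\sqrt{\kappa a}.$$
Hence $b=\frac12\mathbb E(\chi(\epsilon)-\chi(\epsilon'))^2\le\kappa av$. ■

*Proposition 5:* For the standard Gaussian modal kernel, every $\sigma>0$, and every noise law with $0<v<\infty$,
$$V\le\frac v{c_*}+\frac{\sigma^2}3\qquad\text{and}\qquad\operatorname{eff}_\sigma(\nu)\ge0.46.$$

*Proof:* By scaling, take $\sigma=1$. Let $q$ be the density of $\epsilon+Z$, where $Z\sim N(0,1/2)$ is independent of $\epsilon$. Then $a=\int q'^2$ and $\chi(x)=-\mathbb Eq'(x+Z)$. Parseval's identity for Hermite polynomials gives
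$$\mathbb Eq'(x+Z)^2=\sum_{j\ge0}\frac{\chi^{(j)}(x)^2}{2^jj!}.$$
Integrate with respect to $\nu$ and use $\mathbb E\chi'(\epsilon)=a$. With norms in $L^2(\nu)$, we obtain
$$\int qq'^2\ge b+\frac{a^2}2+\frac{\|\chi''\|^2}8+\frac{\|\chi'''\|^2}{48}.\tag{9}$$

For the Gaussian kernel, $xh''(x)+h'''(x)=-3h'(x)$. Taking expectations at $x=\Delta$, and using that $h''$ is odd, gives
$$-3a=2\,\mathbb E[(\epsilon-\mathbb E\epsilon)\chi''(\epsilon)]+\mathbb E\chi'''(\epsilon).$$
By the Cauchy–Schwarz inequality, the last two terms of (9) thus sum to at least $9a^2/(32v+48)$. Applying (8) to $q$, whose variance is $v+1/2$, yields
$$V\le\frac{v+1/2}{c_*}-\frac12-\frac9{32v+48}.\tag{10}$$
Since $1/c_*<5/3$, the first claim follows.

For the second claim, put $s=2v$ and $\kappa=(2\pi)^{-1/2}$. Terrell's inequality for $q$ gives
$$a/\kappa\ge0.82\,(1+s)^{-3/2}.\tag{11}$$

*Case 1: $s\le0.45$.* Lemma 3 and (11) give $\operatorname{eff}_1\ge0.82\,(1.45)^{-3/2}>0.46$.

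*Case 2: $s\ge0.78$.* Inequality (10) gives
$$\frac1{\operatorname{eff}_1}\le\frac53+\frac7{24s}+\frac3{8(s+3)}<2.15<\frac1{0.46}.$$

*Case 3: $0.45\le s\le0.78$.* Expanding $\mathbb E[h(\Delta)-\chi(\epsilon)+\chi(\epsilon')]^2\ge0$ shows that
$$2b\le\mathbb Eh(\Delta)^2=\kappa^2\,\mathbb E[\Delta^2e^{-\Delta^2}].$$
Let $\tilde q$ be the density of $\nu*N(0,1/4)$, and put $y=\int\tilde q^2$. Since $x^2e^{-x^2}=\frac12e^{-x^2}+\frac14(e^{-x^2})''$, the Nash inequality gives
$$\mathbb E[\Delta^2e^{-\Delta^2}]=\sqrt\pi\Big(\frac y2-\frac14\int\tilde q'^2\Big)\le\sqrt\pi\Big(\frac y2-\frac{4\pi^2y^3}{27}\Big)\le\frac1{\sqrt{8\pi}}<\frac15.$$
Thus $b\le\kappa^2/10$, and (11) gives $\operatorname{eff}_1\ge3.36\,s/(1+s)^3$. This function increases and then decreases, and it exceeds $0.46$ at both endpoints of the interval. ■

We can now state the main result.

*Theorem 2:*

1) For every modal kernel, $\operatorname{eff}_\sigma(q_*)\to c_*$ as $\sigma\to0$. In particular, $c(\phi)\le c_*$.
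2) If $\phi$ is a Gaussian scale mixture, then for every $\sigma>0$ and every noise law with $0<v<\infty$,
$$V\le\frac v{c_*}+\frac{\sigma^2m_2(\phi)}3.\tag{12}$$
For such kernels,
$$\min_{\nu:\,0<v<\infty}\ \liminf_{\sigma\to0}\operatorname{eff}_\sigma(\nu)=c_*\qquad\text{and}\qquad0.46\le c(\phi)\le c_*.$$

*Proof:* The first part follows from (5), Proposition 3, and the fact that $c(\phi)$ does not depend on $\sigma$.

For the second part, write $\phi_\sigma$ as a mixture of $N(0,\tau^2)$ densities, so that $\mathbb E\tau^2=\sigma^2m_2(\phi)$. Let $a_\tau$ and $\chi_\tau$ belong to the Gaussian kernel with bandwidth $\tau$. Finiteness of $\phi''(0)$ gives $\mathbb E\tau^{-3}<\infty$, which justifies $a=\mathbb Ea_\tau$ and $\chi=\mathbb E\chi_\tau$. Minkowski's inequality and Proposition 5 give
$$\sqrt b\le\mathbb E\Big[a_\tau\sqrt{v/c_*+\tau^2/3}\Big].$$
By (1), $a_\tau$ decreases in $\tau$, whereas the square root increases. Chebyshev's association inequality and Jensen's inequality now give
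$$\sqrt b\le a\sqrt{v/c_*+\mathbb E\tau^2/3},$$
which is (12). Letting $\sigma\to0$ and using the first part identifies the minimum.

Finally, Minkowski's inequality and the second bound of Proposition 5 give $\sqrt b\le a\sqrt{v/0.46}$. ■

The density $q_*$ has bounded support, mean zero, and a unique mode at zero. It therefore meets the noise conditions of both [1] and [3].

Theorem 2 concerns bandwidths that are fixed in advance or tend to zero. A data-driven bandwidth that is allowed to diverge can approach the square loss, as in local modal regression [18].

### C. Kernels With a Positive Guarantee

*Theorem 3:* A modal kernel satisfies $c(\phi)>0$ if and only if it is positive definite. If it is not, then for each $\sigma$ there is a smooth, compactly supported, symmetric noise density with a unique global mode at zero for which $a<0$.

*Proof:* By scaling, take $\sigma=1$. Suppose that $\hat\phi\ge0$. Since $|\hat\nu(\omega)|^2\ge1-v\omega^2$ and $\hat\phi(0)=1$, identity (1) gives
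$$a\ge c\min(1,v^{-3/2}),\tag{13}$$
where $c>0$ depends only on $\phi$. For $v\le1$, Lemma 3 then bounds the efficiency from below.

For $v\ge1$, put $F=\phi*\nu$ and $d\eta=\chi\,d\nu$. The Cauchy–Schwarz inequality in the Fourier domain gives
$$b^2=\Big(\int\chi\,d\eta\Big)^2\le a\iint\phi(x-y)\,d\eta(x)\,d\eta(y)\le ab\,\|F\|_\infty.$$
The last step uses $\phi\ge0$ and $2\chi(x)\chi(y)\le\chi(x)^2+\chi(y)^2$. Because $0\le\hat\phi\le1$, we have $\int F'^2\le a$, and hence
$$\|F\|_\infty^{3/2}\le\frac32\int\sqrt F\,|F'|\le\frac32\sqrt a.$$
Therefore $\operatorname{eff}_1\ge(2/3)^{2/3}va^{2/3}$, which is bounded below by (13).

Conversely, suppose that $\hat\phi(\omega_0)<0$. Choose an even, smooth, compactly supported density $q$ with a unique maximum at zero. Let the noise density be proportional to $q(x/L)(1+\cos\omega_0x)$. Its Fourier transform is
$$(1+o(1))\Big[\hat q(L\omega)+\tfrac12\hat q(L(\omega-\omega_0))+\tfrac12\hat q(L(\omega+\omega_0))\Big],$$
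where the prefactor does not depend on $\omega$. For this smooth noise, (1) holds by Plancherel's theorem. Since $\hat q$ decays rapidly,
$$La\longrightarrow\tfrac12\,\omega_0^2\,\hat\phi(\omega_0)\int q^2<0\qquad(L\to\infty).$$
Thus $a<0$ for large $L$, and $c(\phi)=0$. ■

The triweight kernel $\frac{35}{32}(1-t^2)_+^3$ generates Tukey's loss. It satisfies the kernel assumptions of [1] but is not positive definite. With the noise constructed above and an affine target, the second variation of the expected risk at the true gradient is
$$a\,\mathbb E\big[w(X,X')(\mathbf g(X')^T(X-X'))^2\big].$$
The true gradient is then a strict local maximum along every bounded direction $\mathbf g$ for which this expectation is nonzero.

## V. Examples

Table II evaluates the limit (5), which is the same for all modal kernels. The last column gives the Wilcoxon efficiency $12v(\int q^2)^2$.

**TABLE II. Efficiency at Vanishing Bandwidth**

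| Noise | Mode-induced loss | Absolute loss |
|---|---|---|
| Gaussian | $3\sqrt3/8\approx0.650$ | $3/\pi\approx0.955$ |
| Triangular | $2/3$ | $8/9$ |
| Logistic | $7\pi^2/90\approx0.768$ | $\pi^2/9\approx1.097$ |
| Epanechnikov | $1$ | $108/125$ |
| Laplace | $3/2$ | $3/2$ |

Gaussian noise is close to the worst case for the mode-induced loss. The Epanechnikov law, which is least favorable for the absolute loss, costs the mode-induced loss nothing.

For a positive bandwidth, take the Gaussian kernel and put $t=v/\sigma^2$. Gaussian noise and symmetric two-point noise have the respective efficiencies
$$\frac{[(1+t)(1+3t)]^{3/2}}{(1+2t)^3}\qquad\text{and}\qquad\frac{(e^{2t}+1-4t)^2}4.$$
The first decreases from $1$ to $3\sqrt3/8$. The second has minimum $(3/2-\ln2)^2\approx0.651$, attained at $t=(\ln2)/2$. Efficiencies close to $c_*$ therefore also occur at bandwidths comparable to the noise scale.

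## VI. Conclusion

Under independent noise, the Gaussian, logistic, and sigmoid versions of the mode-induced gradient loss have the same worst-case efficiency $c_*\in(0.6,0.609)$ at vanishing bandwidth, and no smooth modal kernel improves on it. In the weak-signal setting of Theorem 1, this efficiency governs the global SGLML estimator. Positive definiteness decides whether a kernel has any positive guarantee. Whether the three kernels also guarantee $c_*$ at every fixed bandwidth, where we prove $0.46$, remains open.

## References

[1] H. Chen, Y. Fu, X. Jiang, Y. Chen, W. Li, Y. Zhou, and F. Zheng, "Gradient learning with the mode-induced loss: Consistency analysis and applications," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024, doi: 10.1109/TNNLS.2023.3236345.

[2] S. Mukherjee and D.-X. Zhou, "Learning coordinate covariances via gradients," *J. Mach. Learn. Res.*, vol. 7, 2006.

[3] L. Yang, S. Lv, and J. Wang, "Model-free variable selection in reproducing kernel Hilbert space," *J. Mach. Learn. Res.*, vol. 17, 2016.

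[4] Y. Feng, Y. Yang, and J. A. K. Suykens, "Robust gradient learning with applications," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016.

[5] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, vol. 27, 1956.

[6] H. Chernoff and I. R. Savage, "Asymptotic normality and efficiency of certain nonparametric test statistics," *Ann. Math. Statist.*, vol. 29, 1958.

[7] L. A. Jaeckel, "Estimating regression coefficients by minimizing the dispersion of the residuals," *Ann. Math. Statist.*, vol. 43, 1972.

[8] L. Wang, B. Kai, and R. Li, "Local rank inference for varying coefficient models," *J. Amer. Statist. Assoc.*, vol. 104, 2009.

[9] M. Hallin, Y. Swan, and T. Verdebout, "On Hodges and Lehmann's '$6/\pi$ result'," 2013, arXiv:1304.1390.

[10] C. Croux, P. J. Rousseeuw, and O. Hössjer, "Generalized S-estimators," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

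[11] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou, "Consistency analysis of an empirical minimum error entropy algorithm," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[12] D. D. Cox, "Asymptotics for M-type smoothing splines," *Ann. Statist.*, vol. 11, 1983.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[14] D. Pollard, *A User's Guide to Measure Theoretic Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2002.

[15] G. R. Terrell, "The maximal smoothing principle in density estimation," *J. Amer. Statist. Assoc.*, vol. 85, 1990.

[16] E. A. Carlen and M. Loss, "Sharp constant in Nash's inequality," *Int. Math. Res. Notices*, no. 7, 1993.

[17] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)*, vol. 10, 1941.

[18] W. Yao, B. G. Lindsay, and R. Li, "Local modal regression," *J. Nonparametr. Statist.*, vol. 24, 2012.
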